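\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.3cm,vmargin=3.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\valZ}{\{Z\}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Deterministic relative-error computation of all convex tail probabilities of a linear mixture in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be a sum of $m$ independent random vectors in $\Real^d$, each uniformly distributed on a list of $n$ arbitrary values, as in a linear bootstrap method. For fixed $d$, a deterministic algorithm is given which computes, with a number of operations polynomial in $n$, $m$ and $1/\eps$, one weighted table of values of $Z$. The table reproduces $P(Z\notin K)$ to relative error $\eps$ for \emph{every} convex set $K$ simultaneously, however small this probability is. This covers the residual bootstrap $p$-values of the $t$, $F$ and maximum-$t$ statistics in linear regression with a fixed number of regressors. The proof rests on an inequality which says that a non-negligible part of the law of $Z$ cannot be nearly in convex position. Conversely, for a fixed rational statistic $T$ that is not quasi-convex, it is NP-hard to decide whether $P(T(Z)>c)$ is positive. The degree of the polynomial in the running time is large and grows exponentially with $d$.
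\end{abstract}

\noindent\textbf{AMS 2020 Subject Classification:} 62G09, 60G50, 68W25, 52A27

\section{Introduction}

The bootstrap replaces the unknown law of a statistic by its law under resampling from the observed data. That law is completely specified, but it has exponentially many atoms and is usually estimated by simulation. Plain simulation leaves a random error, and it needs about $1/p$ replicates before a tail of probability $p$ is seen at all.

Pitschel \cite{Pit19a,Pit19b} proposed to compute the complete bootstrap distribution deterministically when the statistic is a linear mixture $\sum_j a_jX^{[j]}$ of independent draws from a sample. His algorithm inverts the characteristic function at resolution $N$. In \cite{Pit19b} an additive error bound of order $N^{-1/2}$ is given, under an assumption on the concentration of the mixture. For inference one would like more. Tests and confidence regions are mostly built on studentized or quadratic statistics, small $p$-values call for a relative error bound, and the bound should hold for any data. Confidence intervals in models with continuously valued factors are named in \cite{Pit19b} as an open case for that algorithm.

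The $t$ and $F$ statistics are functions of a sum $Z$ of independent \emph{vectors} of small dimension $d$, and their acceptance regions are convex. The present text treats all convex regions at once. Suppose that $d$ is fixed and that each of the $m$ summands is uniform on $n$ listed values. The main result, Theorem~\ref{thm:main}, is that a finitely supported probability measure $\nu$ with
\begin{align}
 |\nu(K^c)-P(Z\notin K)|\le\eps\cdot P(Z\notin K)\quad\text{for all convex }K\subset\Real^d \label{eq:goal}
\end{align}
can be computed deterministically with a number of operations polynomial in $n$, $m$ and $1/\eps$. Theorem~\ref{thm:dichotomy} adds that, unless $\mathrm P=\mathrm{NP}$, the quasi-convex statistics are the only rational functions of such sums whose upper tails admit a polynomial relative-error scheme. These are statements on polynomial solvability. The exponents obtained are too large for practical use.

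For a single linear inequality, relative-error schemes are known from the counting of knapsack solutions \cite{Dye03,GKM11,LS14,GMW18}, and randomized ones now run in almost linear time \cite{CMMZ26}. The papers \cite{Dye03,GKM11} also treat a fixed number of linear constraints with nonnegative coefficients. For polynomials of fixed degree in random signs, \cite{DS14} gives a deterministic algorithm with additive error, whose running time is not polynomial in $1/\eps$. In statistics, bootstrap tails are approximated by saddlepoint methods \cite{DY91} or by importance sampling from exponentially tilted laws \cite{Joh88}, with asymptotic justification. A deterministic fully polynomial relative-error scheme does not appear to have been published even for one tail of the studentized mean.

Already the existence of a small measure $\nu$ with \eqref{eq:goal} needs an argument. Convex sets cut out every subset of a circle, so the Vapnik--Chervonenkis theory does not apply. The classical uniform law of large numbers for convex sets \cite{Rao62} assumes that their boundaries carry no mass, which fails for a discrete law. The closest earlier work on this point is that of Fox, Kwan and Spink \cite{FKS23}, who bound the probability that a randomly signed sum of vectors falls into a set in convex position. Theorem~\ref{thm:pairs} below deals with sets that are only approximately in convex position, and it has polynomial bounds at every accuracy. It is the main new ingredient.

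Several other ingredients are borrowed. Alternating convolution with thinning is the scheme of \cite{GMW18} in dimension one, and is related to the merging of geometric approximations in \cite{Mat95}. Covering a rare event by several tilts goes back to \cite{SB90}. Weighting points by their inverse depth is an instance of the sensitivities of \cite{LaS10}.

Section~\ref{sec:setting} fixes the notation, and section~\ref{sec:tilts} relates tail probabilities to tilted laws. Section~\ref{sec:results} contains the structural results, the algorithm and the consequences for test statistics. Standard tools are collected in the appendices.

\section{Setting and common definitions}
\label{sec:setting}

Let $n,m\ge2$, and let vectors $X_{j,i}\in\Real^d$ be given for $j=1\dots m$ and $i=1\dots n$. Repetitions are allowed. Let $P$ be the uniform law on the set $\Omega=\{1,\dots,n\}^m$ of resamples, and define
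\begin{align}
 Z(x):=\sum_{j=1}^m X_{j,x_j},\qquad x\in\Omega. \label{eq:Z}
\end{align}
The law of $Z$ under $P$ is denoted by $\mu$, and the finite set of its values by $\valZ$. The setting of \cite{Pit19b} is $d=1$ and $X_{j,i}=a_jX_i$. If $a$ specifies only some coordinates of a resample, $Z(a)$ means the sum of the corresponding terms of \eqref{eq:Z}.

A \emph{halfspace} is a set $\{z:u\cdot z\ge c\}$ or $\{z:u\cdot z>c\}$, and $u$ is its inner normal. The case $u=0$ is allowed. A \emph{cell} is an intersection of at most $2d$ halfspaces. For a finitely supported probability measure $\rho$, the \emph{depth} \cite{Tuk75} of a point $z$ is
\[
 D_\rho(z):=\min\{\rho(H): H\text{ a halfspace containing }z\}.
\]
For $D_\mu$ it is simply written $D$.

For $\theta\in\Real^d$ set $\ell_\theta(z):=e^{\theta\cdot z}/\E\, e^{\theta\cdot Z}$. The \emph{tilted law} $P_\theta(x):=\ell_\theta(Z(x))P(x)$ is a product law on $\Omega$. Its marginals are
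\begin{align}
 P_{\theta,j}(i)=\frac{e^{-w_j(i)}}{\sum_{i'}e^{-w_j(i')}}\le e^{-w_j(i)},\qquad
 w_j(i):=\max_{i'}\theta\cdot X_{j,i'}-\theta\cdot X_{j,i}\ge0. \label{eq:marg}
\end{align}

Throughout, $0<\eps<1$. For $y\ge2$, the symbol $\poly(y)$ denotes a positive quantity that is at most $y^{C_d}$, where $C_d=2^{O(d)}$ depends only on $d$ and may change between occurrences. No such bound depends on the vectors $X_{j,i}$. The labels (F1) to (F4) refer to appendix~\ref{app:geo}.

\section{Towards the error bound: Elementary properties of the tilted laws}
\label{sec:tilts}

The first lemma says that the Chernoff bound loses only a polynomial factor in the present setting. The proof crosses the boundary of a halfspace one coordinate at a time, in the spirit of \cite{Dye03}.

\begin{lemma}
\label{lem:chernoff}
For every $z\in\valZ$ there is a $\theta$ with $\ell_\theta(z)\ge 1/(64nm^2D(z))$.
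\end{lemma}

\begin{proof}
If $D(z)\ge1/2$, take $\theta=0$. Otherwise let $H=\{y:u\cdot y\ge u\cdot z\}$ have $\mu(H)=D(z)<1/2$. This halfspace contains the values of $Z$ that maximize $u\cdot Z$, so $P_{\lambda u}(Z\in H)\to1$ as $\lambda\to\infty$. By continuity there is a $\theta=\lambda u$ with $\lambda>0$ and $P_\theta(Z\in H)=1/2$.

Draw $x,y$ independently from $P_\theta$ and put $h=\ln(8nm)$. By \eqref{eq:marg}, the probability that $w_j(y_j)>h$ for some $j$ is at most $nme^{-h}=1/8$. So with probability at least $1/4-1/8$,
\[
 Z(x)\in H,\qquad Z(y)\notin H,\qquad w_j(y_j)\le h\text{ for all }j.
\]
Replace the coordinates of $x$ by those of $y$, from left to right. On the above event each replacement lowers $\theta\cdot Z$ by at most $h$, so the last resample on this path with $Z\in H$ has $0\le\theta\cdot(Z-z)\le h$. There are $m$ candidates for this resample, and each has law $P_\theta$. Hence
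\[
 \frac1{8m}\le P_\theta\big(0\le\theta\cdot(Z-z)\le h\big)\le e^h\,\ell_\theta(z)\,\mu(H). \qedhere
\]
\end{proof}

Polynomially many tilts suffice for all $z$. Set
\[
 A:=1300\,nm^2,\qquad \Lambda:=\lceil m\ln n+\ln(64nm^2)\rceil,\qquad J:=\big(2mn^2(m\Lambda+1)+1\big)^d .
\]

\begin{lemma}
\label{lem:net}
There is a set $\Theta$ of at most $J$ vectors such that $\max_{\theta\in\Theta}\ell_\theta(z)\ge1/(A\,D(z))$ for all $z\in\valZ$. Consequently:
\begin{itemize}
\item[i)] For each $p>0$, the points $z\in\valZ$ with $D(z)\le p$ are covered by the halfspaces $\{\ell_\theta\ge1/(Ap)\}$, $\theta\in\Theta$. Each of these has $\mu$-measure at most $Ap$.
\item[ii)] $\sum_{z\in\valZ}\mu(z)/D(z)\le AJ$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the hyperplanes $\{\theta:\theta\cdot(X_{j,i'}-X_{j,i})=s/m\}$ for all $j,i,i'$ with $X_{j,i'}\ne X_{j,i}$ and all $s=0\dots m\Lambda$. Let $\Theta$ contain one point of each face of their arrangement. By (F1), $|\Theta|\le J$.

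Let $z=Z(x)$, take $\theta$ from Lemma~\ref{lem:chernoff}, and let $\theta'\in\Theta$ lie in the same face. Write $w$ and $w'$ for the quantities \eqref{eq:marg} belonging to $\theta$ and $\theta'$. The maximizing indices in \eqref{eq:marg} are the same for both. So for each $j,i$, the numbers $w_j(i)$ and $w'_j(i)$ either differ by at most $1/m$ or both exceed $\Lambda$.

Since $P_\theta(x)=n^{-m}\ell_\theta(z)\ge e^{-\Lambda}$, inequality \eqref{eq:marg} gives $w_j(x_j)\le\Lambda$. Thus $w'_j(x_j)\le w_j(x_j)+1/m$. Further, $ne^{-\Lambda}\le1/m$ and $\sum_ie^{-w_j(i)}\ge1$, so
\[
 \sum_i e^{-w'_j(i)}\le e^{1/m}\sum_ie^{-w_j(i)}+ne^{-\Lambda}\le e^{2/m}\sum_ie^{-w_j(i)} .
\]
Multiplying over $j$ yields $P_{\theta'}(x)\ge e^{-3}P_\theta(x)$, that is, $\ell_{\theta'}(z)\ge e^{-3}\ell_\theta(z)$. As $64e^3<1300$, the first claim follows. Because $\E\,\ell_\theta(Z)=1$, Markov's inequality gives i), and summation over $\Theta$ gives ii).
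\end{proof}

\section{Results on convex sets and main result}
\label{sec:results}

\subsection{Sets of non-negligible probability are far from convex position}

In a finite set in convex position, each point has a direction in which it lies strictly ahead of all the others. The next theorem shows that a set of values of $Z$ with non-negligible probability cannot come close to this, however the directions are chosen.

\begin{theorem}
\label{thm:pairs}
Let $Q=Q_1\otimes\dots\otimes Q_m$ be a product law on $\Omega$, and let $0<\tau\le1$. Let $C\subset\Omega$ be such that $Q_j(x_j)\ge\tau$ for all $x\in C$ and all $j$. Let $u:C\to\Real^d$ be any map. If $x,y$ are independent with law $Q$, then
\begin{align}
 \Pi:=\Pr\big(x,y\in C\text{ and }u(x)\cdot(Z(y)-Z(x))\ge0\big)\ \ge\ \Big(\frac{\tau\,Q(C)}{16m^2}\Big)^{2\cdot4^d}. \label{eq:pairs}
\end{align}
\end{theorem}

\begin{proof}
Put $c=\tau/(16m^2)$ and $f_r(\gamma)=(c\gamma)^{2\cdot4^r}$. The following is proven by induction on $r$, for sums of any number $m'\le m$ of summands, including $m'=0$: if all $u(x)$ lie in a linear subspace $\mathcal U$ of dimension $r$, then $\Pi\ge f_r(Q(C))$. The letter $Q$ also denotes the marginal on any set of coordinates.

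Let $\gamma=Q(C)$, which may be assumed positive. For $r=0$ one has $\Pi=\gamma^2\ge f_0(\gamma)$. Now let $r\ge1$ and put $\delta=\gamma/(8m)$.

\emph{Step 1: choosing a cut.} For $t=0\dots m'$ write $x=(a,b)$, where $a$ consists of the first $t$ coordinates. For $x\in C$ set
\[
 q_t(x):=Q\big\{\bar a:\ (\bar a,b)\in C\text{ and }u(x)\cdot(Z(\bar a)-Z(a))\ge0\big\}.
\]
Then $q_0=1$ and $\Pi=\sum_{x\in C}Q(x)q_{m'}(x)$. Restricting to those $\bar a$ with $\bar a_t=x_t$ shows that $q_t\ge\tau q_{t-1}$.

If $q_{m'}\ge\delta$ on a part of $C$ of measure at least $\gamma/2$, then $\Pi\ge\gamma^2/(16m)\ge f_r(\gamma)$. Otherwise, sort the points with $q_{m'}<\delta$ according to the first $t$ with $q_t<\delta$. This gives an index $t\ge1$ and a set $C'\subset C$ with
\begin{align}
 \gamma':=Q(C')\ge\frac\gamma{2m}=4\delta,\qquad \tau\delta\le q_t<\delta\ \text{ on }C'. \label{eq:cut}
\end{align}
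This cut is kept from now on. Both bounds on $q_t$ will be used.

\emph{Step 2: four prefixes.} Draw prefixes $a,a',\bar a,\bar a'$ and a suffix $b$ independently from $Q$, and put $v=Z(a')-Z(a)$. Consider the conditions
\begin{align}
 &(a,b),\,(a',b)\in C', && u(a,b)\cdot v<0<u(a',b)\cdot v, \label{eq:c1}\\
 &(\bar a,b)\in C, && u(a,b)\cdot(Z(\bar a)-Z(a))\ge0, \label{eq:c2}\\
 &(\bar a',b)\in C, && u(a',b)\cdot(Z(\bar a')-Z(a'))\ge0. \label{eq:c3}
\end{align}
By the Cauchy--Schwarz inequality, used as in the decoupling of \cite{CTV06}, both $(a,b)$ and $(a',b)$ lie in $C'$ with probability at least $\gamma'^2$. By the upper bound in \eqref{eq:cut}, each of the two strict inequalities in \eqref{eq:c1} removes at most $\gamma'\delta$ from this probability. So \eqref{eq:c1} has probability at least $\gamma'^2/2$. Given $a,a',b$ satisfying \eqref{eq:c1}, the conditions \eqref{eq:c2} and \eqref{eq:c3} are independent. By the lower bound in \eqref{eq:cut}, each has probability at least $\tau\delta$.

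For $\zeta=(a,a',\bar a,\bar a')$, let $C_\zeta$ be the set of suffixes $b$ that satisfy all three conditions. It has been shown that
\begin{align}
 \E\,Q(C_\zeta)\ge\frac{\gamma'^2}2(\tau\delta)^2\ge\frac{\tau^2\gamma^4}{512\,m^4}. \label{eq:mass}
\end{align}

\emph{Step 3: lowering the dimension.} Fix $\zeta$ with $C_\zeta\neq\emptyset$. By \eqref{eq:c1}, the space $\mathcal U\cap v^\perp$ has dimension $r-1$. Also by \eqref{eq:c1}, for each $b\in C_\zeta$ some convex combination $u_\zeta(b)$ of $u(a,b)$ and $u(a',b)$ lies in this space. The induction hypothesis applies to $C_\zeta$ and $u_\zeta$. For independent suffixes $b,b'$, it shows that the event
\begin{align}
 b,b'\in C_\zeta,\qquad u_\zeta(b)\cdot(Z(b')-Z(b))\ge0 \label{eq:ind}
\end{align}
has probability at least $f_{r-1}(Q(C_\zeta))$. This bound is trivially true for empty $C_\zeta$ as well.

On the event \eqref{eq:ind}, at least one of $u(a,b)$ and $u(a',b)$ has nonnegative inner product with $Z(b')-Z(b)$. In the first case take $x=(a,b)$ and $y=(\bar a,b')$. Then $x\in C$, and $y\in C$ by \eqref{eq:c2} for the suffix $b'$. Adding the inequality in \eqref{eq:c2} for the suffix $b$ gives $u(x)\cdot(Z(y)-Z(x))\ge0$. In the second case the same holds for $x=(a',b)$ and $y=(\bar a',b')$, by \eqref{eq:c3}.

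When $\zeta,b,b'$ are all random, each of these two pairs $(x,y)$ has law $Q\otimes Q$. Jensen's inequality and \eqref{eq:mass} therefore give
\[
 2\Pi\ge\E f_{r-1}(Q(C_\zeta))\ge f_{r-1}\Big(\frac{\tau^2\gamma^4}{512\,m^4}\Big)\ge f_{r-1}(2c^3\gamma^4)\ge2f_r(\gamma). \qedhere
\]
\end{proof}

\subsection{Replacing a convex set by polyhedra with few facets}

Call a set $S\subset\valZ$ \emph{$\delta$-exposed} if each $z\in S$ lies in a halfspace $H_z$ with $\mu(S\cap H_z)\le\delta$. The tilts of section~\ref{sec:tilts} carry Theorem~\ref{thm:pairs} into the tails.

\begin{lemma}
\label{lem:exposed}
There is a $\sigma\in(0,1)$ with $1/\sigma=\poly(nm/\eps)$ for which the following holds for every $p>0$. If $S\subset\valZ$ is $\sigma p$-exposed and $D\le p$ on $S$, then $\mu(S)\le\eps p$.
\end{lemma}

\begin{proof}
Set
\[
 \gamma=\frac\eps{4AJ},\qquad\tau=\frac\gamma{nm},\qquad\sigma=\frac\eps{4J}\Big(\frac{\tau\gamma}{16m^2}\Big)^{2\cdot4^d},
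\]
and suppose that $\mu(S)>\eps p$. By Lemma~\ref{lem:net}~i), there is a $\theta\in\Theta$ such that $\ell_\theta\ge1/(Ap)$ on a part of $S$ of measure more than $\eps p/J$. By Markov's inequality, the set where $\ell_\theta>2J/(\eps p)$ has measure at most $\eps p/(2J)$. So
\[
 S':=\Big\{z\in S:\ \frac1{Ap}\le\ell_\theta(z)\le\frac{2J}{\eps p}\Big\}
\]
has $\mu(S')\ge\eps p/(2J)$, and hence $P_\theta(Z\in S')\ge2\gamma$. Let $C$ be the set of $x\in\Omega$ with $Z(x)\in S'$ and $P_{\theta,j}(x_j)\ge\tau$ for all $j$. The last requirement removes $P_\theta$-mass at most $nm\tau=\gamma$, so $P_\theta(C)\ge\gamma$.

Apply Theorem~\ref{thm:pairs} with $Q=P_\theta$, taking for $u(x)$ the inner normal of $H_{Z(x)}$. On the event in \eqref{eq:pairs} one has $Z(y)\in S'\cap H_{Z(x)}$. The upper bound for $\ell_\theta$ on $S'$ thus gives $\Pi\le 2J\sigma/\eps$. By the choice of $\sigma$, this contradicts \eqref{eq:pairs}.
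\end{proof}

\begin{theorem}
\label{thm:sandwich}
Let $Z$ and $\mu$ be as in section~\ref{sec:setting}. For each convex $K\subset\Real^d$ there are sets $K_-$ and $K_+$, each an intersection of $\poly(nm/\eps)$ halfspaces, such that
\[
 K_-\cap\valZ\subset K\cap\valZ\subset K_+\qquad\text{and}\qquad\mu(K_+\setminus K_-)\le\eps\,\mu(K^c).
\]
\end{theorem}

\begin{proof}
Put $p=\mu(K^c)$. If $p=0$ take $K_\pm=\Real^d$, and if $p=1$ take $K_\pm=\emptyset$. Otherwise replace $K$ by the convex hull of $K\cap\valZ$. This hull is compact and contains the same values of $Z$. Let $\sigma$ be as in Lemma~\ref{lem:exposed}.

\emph{The outer set.} Start with $S=\valZ\setminus K$. As long as some halfspace $H$ disjoint from $K$ has $\mu(S\cap H)>\sigma p$, remove its points from $S$. This stops after at most $1/\sigma$ steps. Let $K_+$ be the complement of the union of the halfspaces used. Each remaining point of $S$ lies in a halfspace disjoint from $K$. Hence $D\le p$ on $S$, and $S$ is $\sigma p$-exposed. Lemma~\ref{lem:exposed} gives $\mu(K_+\setminus K)=\mu(S)\le\eps p$.

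\emph{The inner set.} Give each $z\in K\cap\valZ$ the weight $\lambda(z)=\mu(z)/D(z)$. The total weight is at most $AJ$, by Lemma~\ref{lem:net}~ii). Let $H$ be a halfspace with $\mu(H\cap K)>\sigma p$. Since $D\le\mu(H)$ on $H$,
\[
 \lambda(H)\ge\frac{\mu(H\cap K)}{\mu(H)}\ge\frac{\mu(H\cap K)}{\mu(H\cap K)+p}\ge\frac\sigma2 .
\]
Apply (F3) to the normalized weights, with $\xi=\sigma/(2AJ)$. It provides $\poly(nm/\eps)$ points of $K$ such that every such $H$ contains one of them. Let $K_-\subset K$ be their convex hull, which is an intersection of $\poly(nm/\eps)$ halfspaces.

Each point of $S:=(K\setminus K_-)\cap\valZ$ lies in a halfspace $H$ disjoint from $K_-$. This halfspace has $\mu(H\cap K)\le\sigma p$, and so $\mu(H)\le2p$. Lemma~\ref{lem:exposed}, with $2p$ in place of $p$, gives $\mu(S)\le2\eps p$.

In total $\mu(K_+\setminus K_-)\le3\eps p$. Replacing $\eps$ by $\eps/3$ finishes the proof.
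\end{proof}

\subsection{The algorithm and its error}

By Theorem~\ref{thm:sandwich}, it will be enough to approximate $\mu$ on cells. The algorithm has an accuracy parameter $\alpha$ and a resolution $N$, both fixed in the proof below. It computes no tilts and does not need to know $K$.

\medskip\noindent\textbf{Algorithm 1.} Let $\nu_0$ be the unit mass at the origin. For $j=1\dots m$:
\begin{enumerate}
\item Convolve $\nu_{j-1}$ with the law of the $j$-th summand, and call the result $\rho$.
\item Compute the depth $D_\rho$ of each atom of $\rho$. For $k=0,1,\dots$, let the layer $L_k$ consist of the atoms with $2^{-k-1}<D_\rho\le2^{-k}$.
\item From each nonempty layer select $N$ atoms, with repetitions allowed, so that the fraction of them in any cell $R$ is within $2\alpha$ of $\rho(R\cap L_k)/\rho(L_k)$. This is done by Lemma~\ref{lem:thin} in appendix~\ref{app:thin}. Give each selected point the weight $\rho(L_k)/N$, and let $\nu_j$ be the resulting probability measure.
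\end{enumerate}
The output is $\nu=\nu_m$.

\begin{theorem}
\label{thm:main}
Fix $d$, and let $Z$ be as in section~\ref{sec:setting}. For suitable $\alpha$ and $N$, Algorithm~1 outputs a probability measure $\nu$ on $\poly(nm/\eps)$ points of $\valZ$ such that
\[
 (1-\eps)\,P(Z\notin K)\le\nu(K^c)\le(1+\eps)\,P(Z\notin K)\quad\text{for every convex }K\subset\Real^d .
\]
It is deterministic and uses $\poly(nm/\eps)$ arithmetic operations and comparisons. For rational input, its bit complexity is polynomial in the input length and $1/\eps$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $M\ge2$ bound the number of halfspaces in Theorem~\ref{thm:sandwich} at accuracy $\eps/3$, and let $M'=\poly(M)$ be the bound on the number of cells in (F4). Put $\eta=\eps/(3M')$, and let $1/\alpha$ be an integer that is at least $32AJm/\eta$. Choose $N$ with
\[
 N\ge\alpha^{-2}\ln\big(2(N'+1)^{2d(d+1)}\big),\qquad\text{where }N':=Nn(m\log_2n+2).
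\]
Both $1/\alpha$ and $N$ can be taken as powers of $nm\lceil1/\eps\rceil$ with fixed exponents of size $2^{O(d)}$.

\emph{The invariant.} Let $\mu_j$ be the law of the sum of the first $j$ summands. Lemma~\ref{lem:net} applies to $\mu_j$ with the same $A$ and $J$, since the other summands may be set to zero. It is claimed that $\nu_j$ has at most $N'/n$ atoms, all in the support of $\mu_j$, and that
\begin{align}
 |\nu_j(R)-\mu_j(R)|\le\frac{j\eta}m\,\mu_j(H)\quad\text{for every cell $R$ and halfspace }H\supset R. \label{eq:inv}
\end{align}
This holds for $j=0$. Assume it for $j-1$. Then $\rho$ has at most $N'$ atoms, all in the support of $\mu_j$. By (F2) and the choice of $N$, Lemma~\ref{lem:thin} applies in step~3. Averaging \eqref{eq:inv} for $j-1$ over the translates $R-X_{j,i}\subset H-X_{j,i}$ gives
\begin{align}
 |\rho(R)-\mu_j(R)|\le\frac{(j-1)\eta}m\,\mu_j(H). \label{eq:rho}
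\end{align}
Taking $R=H$ shows that $\rho$ and $\mu_j$ agree within a factor $2$ on all halfspaces. So their depths agree within a factor $2$. Every atom of $\rho$ thus has $D_\rho\ge n^{-m}/2$, and there are at most $m\log_2n+2$ nonempty layers. This gives the bound on the number of atoms of $\nu_j$.

Now let $R\subset H$. Only layers that meet $H$ contribute to $\nu_j(R)-\rho(R)$. Such a layer has an atom with $D_\rho\le\rho(H)$, so all its atoms satisfy
\[
 D_{\mu_j}\le2D_\rho\le4\rho(H)\le8\mu_j(H).
\]
By Lemma~\ref{lem:net}~i), the union of these layers is covered by at most $J$ halfspaces, each of $\mu_j$-measure at most $8A\mu_j(H)$. The union therefore has $\rho$-measure at most $16AJ\mu_j(H)$. Step~3 then gives
\[
 |\nu_j(R)-\rho(R)|\le2\alpha\cdot16AJ\,\mu_j(H)\le\frac\eta m\,\mu_j(H).
\]
Together with \eqref{eq:rho} this proves \eqref{eq:inv}.

\emph{From cells to convex sets.} Let $U$ be a union of at most $M$ halfspaces. By (F4), it agrees on $\valZ$ with a disjoint union of at most $M'$ cells, each contained in one of these halfspaces. So \eqref{eq:inv} for $j=m$ gives
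\[
 |\nu(U)-\mu(U)|\le M'\eta\,\mu(U)=\tfrac\eps3\,\mu(U).
\]
Apply this to the complements of the sets $K_-$ and $K_+$ of Theorem~\ref{thm:sandwich}. Since $\nu$ is supported on $\valZ$,
\[
 (1-\eps/3)^2\mu(K^c)\le\nu(K_+^c)\le\nu(K^c)\le\nu(K_-^c)\le(1+\eps/3)^2\mu(K^c).
\]
The stated error bound follows.

\emph{Cost.} By (F2), the sets of atoms cut out by halfspaces and cells can be listed with $\poly(N')$ operations. These lists give the depths and the input for Lemma~\ref{lem:thin}. So each of the $m$ rounds costs $\poly(nm/\eps)$ operations. Every atom is a sum of at most $m$ input vectors, and every weight of $\nu_j$ is a multiple of $(nN)^{-j}$. For rational input, all numbers that occur therefore have polynomial length.
\end{proof}

\begin{remark}
The exponent must grow with $d$. Every vertex of the convex hull of $\valZ$ can be cut off alone by a halfspace, so it is an atom of any measure on $\valZ$ that satisfies \eqref{eq:goal}. For $Z=\sum_j\pm v_j$ with vectors $v_j$ in general position, this hull is a zonotope with $2\sum_{i<d}\binom{m-1}i$ vertices. For fixed $d$ this number is of order $m^{d-1}$.
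\end{remark}

\subsection{Consequences for test statistics}

A statistic $T$ is \emph{quasi-convex} if all sets $\{T\le c\}$ are convex. For every such $T$ and every $c$, the single table $\nu$ gives $P(T(Z)>c)$ and $P(T(Z)\ge c)$ to relative error $\eps$. One only has to evaluate $T$ on the atoms of $\nu$. If $T\ge0$, integration over $c$ gives $\E\,T(Z)$ to the same relative error.

\begin{remark}
Consider the residual bootstrap in a linear regression with $k$ regressors and $m>k$ observations. Let $g_1,\dots,g_m\in\Real^k$ be the rows of the design, with $G=\sum_jg_jg_j^\top$ invertible, and let $e_1,\dots,e_n$ be the residuals that are resampled. Take $X_{j,i}=(e_ig_j,\,e_i^2)\in\Real^{k+1}$ and write $Z=(Y,V)$. The resampled least squares estimate and residual variance satisfy
\[
 \hat\beta^*-\hat\beta=G^{-1}Y,\qquad(\hat\sigma^*)^2=\frac{V-Y^\top G^{-1}Y}{m-k}.
\]
On the convex set $\{V\ge Y^\top G^{-1}Y\}$, which contains $\valZ$, the function $\hat\sigma^*$ is concave. So for convex $\psi$ and $c\ge0$, the condition $\psi(G^{-1}Y)\le c\hat\sigma^*$ defines a convex set. For fixed $k$, one table thus gives all the probabilities
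\[
 P\big(\psi(\hat\beta^*-\hat\beta)>c\,\hat\sigma^*\big),\qquad\psi\text{ convex},\ c\ge0,
\]
to relative error $\eps$. Linear $\psi$ give both tails of each $t$ statistic. Euclidean seminorms give the $F$ statistics, and maxima of contrasts give simultaneous confidence intervals. The design is arbitrary, so continuously valued factors are included.
\end{remark}

Among rational statistics, quasi-convexity is exactly the right condition.

\begin{theorem}
\label{thm:dichotomy}
Fix an open convex set $O\subset\Real^d$ and a rational function $T$ with rational coefficients whose denominator has no zero in $O$. Let the input consist of rational vectors $X_{j,i}$ with $\valZ\subset O$ and a rational threshold $c$.
\begin{itemize}
\item[i)] If $T$ is quasi-convex on $O$, then $P(T(Z)>c)$ can be computed deterministically to relative error $\eps$ in time polynomial in the input length and $1/\eps$.
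\item[ii)] Otherwise it is NP-hard to decide whether $P(T(Z)>c)$ is positive, even for $n=2$.
\end{itemize}
\end{theorem}

\begin{proof}
Part i) is Theorem~\ref{thm:main} for $K=\{z\in O:T(z)\le c\}$.

For ii), continuity gives rational points $a,b\in O$ such that the maximum of $\phi(t)=T(a+t(b-a))$ over $[0,1]$ exceeds both $\phi(0)$ and $\phi(1)$. Let it be attained at $t_0$. As $\phi$ is a nonconstant rational function over $\mathbb Q$, the number $t_0$ is algebraic. By Taylor expansion there are rational $\kappa,r>0$ and an integer $s\ge1$ such that $[t_0-r,t_0+r]\subset[0,1]$ and
\[
 \kappa|t-t_0|^s\le\phi(t_0)-\phi(t)\le|t-t_0|/\kappa\qquad\text{for }|t-t_0|\le r.
\]
All these quantities depend only on $T$ and $O$.

It is NP-hard to decide, for positive integers $k_1,\dots,k_m$, whether $\sum_j\pm k_j=0$ for some choice of signs \cite{Kar72}. Given such integers, put $h=r/(2\sum_jk_j)$ and $g=\kappa(h/2)^s$. By bisection on the minimal polynomial of $t_0$, compute in polynomial time a rational $t_1$ with $|t_1-t_0|\le\min(h/2,\kappa g/3)$. With independent uniform signs, let
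\[
 t=t_1+h\sum_j\pm k_j,\qquad Z=a+t(b-a),\qquad c=\phi(t_1)-g/3 .
\]
After the constant is absorbed into the first summand, $Z$ has the form \eqref{eq:Z} with $n=2$. Always $|t-t_0|\le r$, so $\valZ\subset O$. If the signed sum vanishes, then $T(Z)=\phi(t_1)>c$. Otherwise $|t-t_0|\ge h/2$, and $T(Z)\le\phi(t_0)-g\le\phi(t_1)-2g/3<c$.
\end{proof}

\section{Conclusion}

For a sum of independent vectors in fixed dimension, each uniform on a finite list, one table computed in polynomial time gives the probability of leaving any convex set, to a prescribed relative error. The deterministic bootstrap thereby extends, as far as polynomial solvability is concerned, from linear statistics to quasi-convex ones and to arbitrarily small tails. The exponent obtained is $2^{O(d)}$, while the lower bound on the size of the table has exponent $d-1$. Closing this gap, and finding a practical version for $d=2$, remain open. Sampling without replacement is not treated here.

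\appendix

\section{Geometric background}
\label{app:geo}

The following facts are standard, see \cite{Mat02}. Let $M\ge2$.

\medskip\noindent\textbf{(F1)} An arrangement of $M$ hyperplanes in $\Real^d$ has at most $\sum_{i\le d}2^i\binom Mi\le(2M+1)^d$ faces. A face is a maximal set of points that have the same position (above, on or below) relative to each hyperplane.

\medskip\noindent\textbf{(F2)} Halfspaces cut out at most $(M+1)^{d+1}$ subsets of a set of $M$ points in $\Real^d$. Cells therefore cut out at most $(M+1)^{2d(d+1)}$ subsets. Both families can be listed with $\poly(M)$ operations.

To list the first family, add the points one at a time and test both extensions of each subset found so far. A subset is cut out by a halfspace exactly if the system ``$u\cdot z\ge c$ on the subset, $u\cdot z\le c-1$ on the other points'' has a solution $(u,c)$. Fourier--Motzkin elimination of the $d+1$ unknowns decides this with $\poly(M)$ operations. The second family is obtained by forming intersections.

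\medskip\noindent\textbf{(F3)} (Haussler and Welzl \cite{HW87}) For a finitely supported probability measure on $\Real^d$ and $0<\xi\le1/2$, some set of $O(d\,\xi^{-1}\log(d/\xi))$ points of the support meets every halfspace of measure at least $\xi$. Also, the convex hull of at most $M$ points is an intersection of at most $M^d+2d$ halfspaces.

\medskip\noindent\textbf{(F4)} Let $U$ be a union of at most $M$ halfspaces, and let $\Delta$ be a closed $d$-simplex containing $\valZ$. Then $U\cap\Delta$ is a disjoint union of $\poly(M)$ cells, each contained in one of the halfspaces.

Indeed, take the arrangement of the bounding hyperplanes of the halfspaces and of $\Delta$. Its faces inside $\Delta$ form a polytopal complex, with $F\le(2M+2d+3)^d$ faces by (F1). The barycentric subdivision partitions $\Delta$ into at most $F^{d+1}$ relatively open simplices, one for each chain of faces. Each of them is a cell. It lies in a single face, so it is either contained in or disjoint from each given halfspace.

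\section{Deterministic thinning of a finite measure}
\label{app:thin}

Step~3 of Algorithm~1 uses the method of pessimistic estimators \cite{Rag88}. The proof is included to show that rational arithmetic suffices.

\begin{lemma}
\label{lem:thin}
Let $\rho$ be a probability measure on a finite set $L$, and let $\mathcal R$ be a nonempty list of subsets of $L$. Let $0<\alpha\le1/2$ and $N\ge\alpha^{-2}\ln(2|\mathcal R|)$. With $O(N|L||\mathcal R|)$ arithmetic operations and comparisons one can find $z_1,\dots,z_N\in L$ such that
\[
 \Big|\frac1N\sum_{i=1}^N1_R(z_i)-\rho(R)\Big|\le2\alpha\qquad\text{for all }R\in\mathcal R .
\]
\end{lemma}

\begin{proof}
Set
\[
 \Phi_t=\sum_{R\in\mathcal R}\sum_{s=\pm1}\prod_{i\le t}\big(1+s\alpha(1_R(z_i)-\rho(R))\big).
\]
Given $z_1,\dots,z_{t-1}$, the $\rho$-average of $\Phi_t$ over $z_t$ equals $\Phi_{t-1}$. Choosing each $z_t$ to minimize $\Phi_t$ therefore gives $\Phi_N\le\Phi_0=2|\mathcal R|$. All the products are positive, so each is at most $2|\mathcal R|$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, it follows that
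\[
 s\alpha\sum_{i=1}^N\big(1_R(z_i)-\rho(R)\big)\le N\alpha^2+\ln(2|\mathcal R|)\le2N\alpha^2
\]
for both signs $s$ and all $R\in\mathcal R$.
\end{proof}

\end{document}
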